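# When Kink Estimates Stick across Neighboring Quantiles: A First-Passage Limit Law and a Test for a Common Kink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite estimation in quantile kink regression is motivated by the observation that kink points estimated at neighboring levels nearly coincide. We show that the estimator itself can produce this pattern. Consider $N$ subjects with boundedly many measurements, a continuous threshold covariate, and a fixed number of levels with spacing $h\to0$, $h\ge N^{-1/2+\eta}$ for some $\eta>0$. The slope change $\delta$ may depend on $N$ and varies slowly over the levels. Under regularity conditions, and for equal or nearby true kinks, the rescaled differences between the kink estimates converge to a Brownian first-passage process evaluated along a Gaussian random walk. When $N\delta^2h\to0$, the differences are $O_p(h)$, far smaller than normal theory predicts. Each is then asymptotically a scaled signed square of a Cauchy variable, whether the true kink is constant, Lipschitz in the level, or absent. The plug-in Wald statistic for a common kink has a chi-square null limit if and only if $N\delta^2h\to\infty$. We propose a rank score statistic whose null limit is chi-square for every kink size. When $N\delta^2\to\infty$ and $N\delta^2h\to0$, it detects local heterogeneity at the optimal rate, while the Wald test does not.

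## 1 Introduction

A kink model lets the slope of one covariate change at an unknown point while the regression function stays continuous (Hansen, 2017). Its quantile version was developed by Li et al. (2011) for independent data and by Li et al. (2015) for longitudinal data. Zhong et al. (2022) and Wan et al. (2021) allow several kinks. These papers estimate the kink separately at each level and prove asymptotic normality for a fixed, nonzero slope change.

The separate estimates are often almost identical over a range of levels. Zhang et al. (2017) and Wan (2020) therefore pool levels to estimate a common kink. In the blood pressure analysis of Wan (2020), the levels are 0.01 apart, and pooling is supported by a Wald test of equal kinks. The estimates at levels 0.80 to 0.83 agree to within 0.005, although the standard error at level 0.80 is 4.215. Between levels 0.30 and 0.31, however, the estimate jumps by 1.812. This raises the question on which the composite approach depends: what does agreement between neighboring estimates say about the true kinks?

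For linear quantile regression, differences between nearby levels remain approximately normal at very small spacings (Portnoy, 2012). Kink estimates behave differently because the derivative of the profile loss is a random walk in the kink location. After normalization, this walk has drift of order $d=\sqrt N\delta$, and raising the level by $h$ shifts it by about $\sqrt h$. Normal theory assumes that the drift absorbs the shift, which takes a distance $\sqrt h/|d|$. The fluctuations of the walk absorb it within a distance $h$. When $d^2h$ is small, the fluctuations act first and the estimate hardly moves.

We make three contributions, all for a fixed number of levels with spacing $N^{-1/2+\eta}\le h\to0$ and under the conditions of Section 2.2.

First, we obtain the joint limit law of the differences between kink estimates when the true kinks are equal or close. One theorem covers fixed, shrinking, weakly identified and absent kinks. Under a common kink, the law passes from normal through an inverse Gaussian mixture to a stable mixture as $d^2h$ decreases.

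Second, we determine exactly when the plug-in Wald test of a common kink is calibrated. It can fail even when every individual estimate is consistent and asymptotically normal.

Third, we construct a rank score test that is calibrated for every kink size and needs no estimate of the within-subject correlation. For local alternatives with $1\ll d^2\ll1/h$, it detects kink differences above the optimal order $h^{1/2}/|d|$. The Wald test needs the larger order $h^{1/4}/|d|^{3/2}$.

The probabilistic input comes from the inviscid Burgers equation with Brownian initial velocity, studied by Sinai (1992), Carraro and Duchon (1998) and Bertoin (1998). We use Bertoin's description of the maximizer of integrated Brownian motion minus a parabola under a varying linear tilt. Groeneboom (1989) studied the corresponding process for Brownian motion itself. Our drifting sequences follow the weak identification literature (Andrews and Cheng, 2012). To our knowledge, the limit law for kink estimates and its consequences for testing are new.

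Section 2 gives the model and the limit law. Section 3 treats the two tests. Section 4 compares the theory with the numbers published by Wan (2020), and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model and Asymptotic Property

### 2.1 Model setup and estimation

Subject $i=1,\dots,N$ has responses $Y_{ij}$, a scalar threshold covariate $X_{ij}$ and further covariates $Z_{ij}$, for $j=1,\dots,n_i$. Let $\mathcal W_i$ collect $n_i$ and all covariates of the subject. Fix $\tau\in(0,1)$ and $K\ge1$, and put $\tau_k=\tau+kh$ for $k=0,\dots,K$. The $\tau_k$th quantile of $Y_{ij}$ given $\mathcal W_i$ is $g_k(X_{ij},Z_{ij})$, where

$$
g_k(x,z)=\alpha_k+\beta_kx+\delta_k(x-t_k)_++z^\top\gamma_k. \tag{2.1}
$$

The spacing $h$ and all parameters may depend on $N$. We write $d=\sqrt N\delta_0$.

Let $\mathcal T$ be a compact search interval and let $\mathcal M_t$ be the span of $1,x,z,(x-t)_+$. With $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$, the profile loss is

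$$
L_k(t)=\min_{g\in\mathcal M_t}\sum_{i,j}\rho_{\tau_k}\{Y_{ij}-g(X_{ij},Z_{ij})\}.
$$

Let $\hat g_{k,t}$ be a minimizer, with slope change $\hat\delta_k(t)$. The single-level estimator $\hat t_k$ is any minimizer of $L_k$ over $\mathcal T$. The composite estimator $\hat t_c$ is any minimizer of $\sum_kL_k$, with no non-crossing constraint imposed. We also use $\hat d=\sqrt N\hat\delta_0(\hat t_0)$ and the rank score

$$
\hat S_k(t)=N^{-1/2}\sum_{i,j}\psi_{\tau_k}\{Y_{ij}-\hat g_{k,t}(X_{ij},Z_{ij})\}I(X_{ij}\le t).
$$

A zero residual may be given any score in $[\tau_k-1,\tau_k]$, such as its centered regression rank score (Gutenbrunner and Jurečková, 1992).

### 2.2 Large sample properties

Define the design measure by $\nu(\varphi)=E\sum_j\varphi(X_{ij},Z_{ij})$. Let $V_{ij}$ be the conditional distribution function of $Y_{ij}$ given $\mathcal W_i$, evaluated at $Y_{ij}$. The conditions involve a sequence $\varepsilon=\varepsilon_N$ that measures how much the levels differ. Under a common kink one takes $\varepsilon=\sqrt h$.

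- **(A1)** Subjects are independent and identically distributed, with bounded $n_i$ and bounded covariates. Each $V_{ij}$ is uniform given $\mathcal W_i$, and the joint law of $\mathcal W_i$ and $(V_{ij})_j$ does not depend on $N$. The conditional covariance matrix of $\{I(V_{ij}<\tau)\}_j$ has eigenvalues bounded away from zero. For $j\ne j'$, $P(V_{ij},V_{ij'}\in[\tau,\tau+u])=o(u)$ as $u\downarrow0$.
- **(A2)** There is a fixed function $f$, bounded away from zero and infinity, such that the conditional density of $Y_{ij}-g_k(X_{ij},Z_{ij})$ at $u$ differs from $f(X_{ij},Z_{ij})$ by at most $C|u|+o(\varepsilon)$. This holds uniformly in $\mathcal W_i$, $j$, $k$ and $u$ near zero.
- **(A3)** On an open interval $\mathcal T'\supset\mathcal T$, the $x$-marginals of $\nu$, $f\nu$ and $zf\nu$ have Lipschitz densities. The first density, $p$, is bounded away from zero there. No nontrivial linear combination of $z$ equals a function of $x$ $\nu$-almost everywhere. For $j\ne j'$, the law of $(X_{ij},X_{ij'})$ has a bounded density near the diagonal.
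- **(A4)** For some $\eta>0$, $h\ge N^{-1/2+\eta}$, and $\sqrt h\le\varepsilon\to0$. All $t_k$ tend to an interior point $t^*$ of $\mathcal T$, and
$$d(t_k-t_0)=O(\varepsilon),\qquad \sqrt N(\delta_k-\delta_0)=o\{\varepsilon(1+|d|)\}.$$

Assumption (A1) allows general within-subject dependence but excludes identical ranks. Assumption (A4) places no lower bound on the kink size. For an example of (A2), take

$$
Y_{ij}=\alpha(V_{ij})+\beta X_{ij}+\delta_N\{X_{ij}-t_N(V_{ij})\}_++Z_{ij}^\top\gamma, \tag{2.2}
$$

where $\alpha'$ is bounded away from zero and is Lipschitz near $\tau$, and $|\delta_N|\operatorname{Lip}(t_N)=o(\varepsilon)$. Then (A2) holds with $f=1/\alpha'(\tau)$.

Write $\langle\varphi,\chi\rangle=\nu(f\varphi\chi)$, with norm $\|\cdot\|$. All projections use this inner product. Let $r_t$ be the residual of $(x-t)_+$ after projection on $1,x,z$, and put $e_t=r_t/\|r_t\|$. Let $b_t$ be the residual of $I(x\le t)$ after projection on $\mathcal M_t$. Define

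$$
J(t)=\|b_t\|^2,\quad v(t)=\nu(b_t^2),\quad q(t,u)=\langle I(x\le u),b_t\rangle,\quad \sigma^2(t)=\tau(1-\tau)p(t).
$$

For $\kappa,\varsigma\ge0$, not both zero, let $A_{\kappa,\varsigma^2}$ be the increasing process on $\mathbb R$ that vanishes at zero, has stationary independent increments, and satisfies

$$
A_{\kappa,\varsigma^2}(y)\overset d=\inf\{x\ge0:\kappa x+\varsigma W(x)>y\},\qquad y>0,
$$

where $W$ is standard Brownian motion. Equivalently,

$$
E\exp\{-uA_{\kappa,\varsigma^2}(y)\}=\exp\left\{-\frac{2uy}{\kappa+\sqrt{\kappa^2+2\varsigma^2u}}\right\}. \tag{2.3}
$$

The process is linear if $\varsigma=0$. Otherwise it moves only by jumps, and is inverse Gaussian for $\kappa>0$ and stable of index $1/2$ for $\kappa=0$.

Every sequence satisfying (A4) has a subsequence along which

$$
d\to d_\infty\in[-\infty,\infty],\qquad \frac1{1+|d|\varepsilon}\to\theta,\qquad \frac{\sqrt h}{\varepsilon}\to\omega,\qquad \frac{d(t_k-t_0)}\varepsilon\to c_k. \tag{2.4}
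$$

The limit law has three ingredients.

1. If $|d_\infty|=\infty$, put $(s,T)=(\operatorname{sign}d_\infty,t^*)$. Otherwise let $(s,T)$ be the almost surely unique maximizer of $s\{G_0(e_t)+d_\infty\langle r_{t^*},e_t\rangle\}$ over $\{-1,1\}\times\mathcal T$. Here $G_0(\varphi)$ is the centered Gaussian process with the covariances of $\sum_j\{\tau-I(V_{ij}<\tau)\}\varphi(X_{ij},Z_{ij})$.
2. Let $B_0=0,B_1,\dots,B_K$ be an independent random walk with standard normal steps. Put $\xi_k=\omega\sqrt{v(T)}B_k+c_kq(T,t^*)$, and let $\bar\xi$ be the average of $\xi_0,\dots,\xi_K$.
3. Given these variables, let $\mathcal A_T$ have the law of $A_{(1-\theta)J(T),\,\theta\sigma^2(T)}$ if $T$ is interior to $\mathcal T$. Put $\mathcal A_T\equiv0$ if $T$ is an endpoint.

**Theorem 2.1.** *Suppose that (A1)–(A4) and (2.4) hold, and let $a_N=\varepsilon^2/(1+|d|\varepsilon)$. Then, jointly over $k$ and with $\hat t_0\Rightarrow T$,*

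$$
\frac{\hat S_k(\hat t_0)-\hat S_0(\hat t_0)}{\varepsilon}\Rightarrow\xi_k,\qquad
\frac{\hat t_k-\hat t_0}{a_N}\Rightarrow\mathcal A_T(s\xi_k),\qquad
\frac{\hat t_c-\hat t_0}{a_N}\Rightarrow\mathcal A_T(s\bar\xi).
$$

*Moreover, $\hat d=d+O_p(1)$. If $|d|\to\infty$, then $d(\hat t_k-t_k)\Rightarrow G_0(b_{t^*})/J(t^*)$ for every $k$.*

Thus the score differences are always conditionally Gaussian in the limit, and the kink differences are first-passage times to those scores. The linear relation assumed by normal theory is the special case $\theta=0$. The last assertion shows that the marginal laws need give no warning when this relation fails.

**Corollary 2.1.** *Suppose that (A1)–(A4) hold with $\varepsilon=\sqrt h$, that $d\to d_\infty$, that $d^2h\to0$, and that $t_k-t_0=O(h)$. Then, jointly over $k$,*

$$
\frac{\hat t_k-\hat t_0}{h}\Rightarrow I(T\in\operatorname{int}\mathcal T)\,\frac{v(T)}{\tau(1-\tau)p(T)}\,A_{0,1}(B_k),
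$$

*where $T$, $A_{0,1}$ and $B$ are independent. The variable $A_{0,1}(B_k)$ has the law of $k\,\mathsf C|\mathsf C|$, with $\mathsf C$ standard Cauchy.*

The slope of the true kink curve does not appear in this limit. Given an interior $T$, neither do the kink size and the within-subject dependence. The limit has an unbounded density at zero and tails of order $x^{-1/2}$, so it produces both near-ties and large jumps.

## 3 Inference for a Common Kink

We now test $H_0:t_0=\dots=t_K$. Let $\hat J$ and $\hat v$ be the sample versions of $J$ and $v$ at $\hat t_0$. They are computed from density estimates satisfying $N^{-1}\sum_{i,j}|\hat f_{ij}-f(X_{ij},Z_{ij})|\to0$ in probability, which we assume throughout this section. The uniform law of large numbers then gives $\hat J-J(\hat t_0)=o_p(1)$ and $\hat v-v(\hat t_0)=o_p(1)$.

### 3.1 The Wald test

Under $H_0$, normal theory treats successive differences as independent with variance $hv/(d^2J^2)$, to leading order in $h$. The plug-in Wald statistic is

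$$
\mathrm{WD}_N=\frac{\hat d^2\hat J^2}{h\hat v}\sum_{k=1}^K(\hat t_k-\hat t_{k-1})^2.
$$

Its behavior is governed by

$$
\Gamma_N=\frac{\sigma^2(t^*)}{|d|J(t^*)\sqrt{hv(t^*)}},
$$

which is the normal-theory standard deviation divided by the scale $hv/\sigma^2$ of Corollary 2.1.

**Theorem 3.1.** *Suppose that $H_0$ and (A1)–(A4) hold with $\varepsilon=\sqrt h$.*

*(i) If $d^2h\to\infty$, then $\mathrm{WD}_N\Rightarrow\chi^2_K$.*

*(ii) If $\Gamma_N\to\Gamma\in(0,\infty)$, then*
$$\mathrm{WD}_N\Rightarrow\sum_{k=1}^K\{A_{1,\Gamma}(B_k)-A_{1,\Gamma}(B_{k-1})\}^2,$$
*with $A_{1,\Gamma}$ independent of $B$. This limit has mean $K(1+\Gamma\sqrt{2/\pi})$.*

*(iii) If $d^2h\to0$, then $\mathrm{WD}_N\to0$ in probability, so its chi-square P-value tends to one.*

*In particular, $\mathrm{WD}_N\Rightarrow\chi_K^2$ if and only if $N\delta_0^2h\to\infty$.*

Part (iii) holds for any covariance estimator whose inverse is $O_p\{(1+d^2)/h\}$. Part (ii) is specific to the estimator used above.

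### 3.2 A rank score test

Theorem 2.1 suggests comparing the scores themselves.

> **Algorithm 1. Test for a common kink**
>
> **Step 1.** Compute $\hat t_0$ at level $\tau$.
>
> **Step 2.** With the kink fixed at $\hat t_0$, fit a linear quantile regression at each $\tau_k$ and compute $\hat S_k(\hat t_0)$.
>
> **Step 3.** Reject $H_0$ if
> $$\mathrm{RS}_N=\frac1{h\hat v}\sum_{k=1}^K\{\hat S_k(\hat t_0)-\hat S_{k-1}(\hat t_0)\}^2$$
> exceeds the chosen upper quantile of $\chi^2_K$.

**Theorem 3.2.** *Suppose that (A1)–(A4) hold with $\varepsilon=\sqrt h$. Under $H_0$, $\mathrm{RS}_N\Rightarrow\chi_K^2$ for every sequence $d$, including $d=0$. If instead $|d|\to\infty$ and $d(t_k-t_0)/\sqrt h\to c_k$, the limit is noncentral $\chi_K^2$ with noncentrality*

$$
\frac{J(t^*)^2}{v(t^*)}\sum_{k=1}^K(c_k-c_{k-1})^2.
$$

*If also $d^2h\to\infty$, then $\mathrm{WD}_N$ has this same limit.*

The score test therefore loses no local power where the Wald test is calibrated. When $d^2h\to0$, their detection rates differ.

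**Theorem 3.3.** *Let $\Delta=\max_k|t_k-t_0|$. Suppose that $|d|\to\infty$, that $d^2h\to0$, and that (A1)–(A4) hold with $\varepsilon=\max(\sqrt h,|d|\Delta)$. Use any fixed nominal level in $(0,1)$.*

*(i) The power of the score test tends to one if $\Delta\gg h^{1/2}/|d|$.*

*(ii) The power of the Wald test tends to zero if $\Delta\ll h^{1/4}/|d|^{3/2}$, and to one if $\Delta\gg h^{1/4}/|d|^{3/2}$.*

*(iii) The rate in (i) is optimal. If $\Delta=O(h^{1/2}/|d|)$, then model (2.2) with $n_i=1$ contains alternatives of size $\Delta$ against which no test of asymptotic level below one has power tending to one.*

**Remark 3.1.** If $f$ is constant, $N\hat v$ is the residual sum of squares from the least squares regression of $I(X_{ij}\le\hat t_0)$ on $1,X_{ij},Z_{ij},(X_{ij}-\hat t_0)_+$. The score test then needs no density estimate.

## 4 The Blood Pressure Estimates Revisited

Table 3 of Wan (2020) reports kink estimates of body mass index in three groups of levels. Their absolute successive differences are as follows.

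| Levels | Absolute successive differences |
|---|---|
| 0.27–0.33 | 1.752, 1.337, 0.706, 1.812, 0.001, 0.322 |
| 0.48–0.52 | 0.091, 0.111, 0.047, 0.070 |
| 0.77–0.83 | 0.177, 0.054, 0.096, 0.005, 0.005, 0.005 |

The median of these sixteen values is 0.0935. Under a centered normal law with that median absolute value, the four largest would lie about 5 to 13 standard deviations from zero. A squared Cauchy law with the same median has lower and upper quartiles 0.016 and 0.545, and each of its four quartile classes contains four of the values. The last group has the largest reported standard error, the smallest differences, and a reported Wald P-value of 0.987.

This comparison is descriptive. The differences are dependent, their scales need not agree across groups, and the spacing is smaller than $N^{-1/2}$ for that study.

The index $\Gamma_N$ need not be small even for a clearly visible kink. Consider Case 1 of Wan (2020), where $X$ is uniform on $(0,10)$, $t^*=5$, and the covariates are independent across measurements and of the errors. Direct projection gives $p/v=4(1/5+1/5)=1.6$, and

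$$
\Gamma_N=\mathrm{se}\cdot\frac pv\sqrt{\frac{\tau(1-\tau)}h},
$$

where se is the asymptotic standard error of $\hat t_0$. The reported value $0.114$ for the median with $N=200$ gives $\Gamma_N\approx0.9$ at $h=0.01$. The limit in Theorem 3.1(ii) then has mean about $1.7K$.

## 5 Discussion

When $N\delta^2h$ is small, near-equality of neighboring kink estimates is a property of the estimator, and it persists under heterogeneity that the score test detects with probability tending to one. Decisions to pool such levels should therefore rest on the scores.

Our results are asymptotic, and we report no simulations. They require fixed $K$ and $h\ge N^{-1/2+\eta}$. In this range a fixed nonzero slope change gives $\theta=0$, so the new limits concern kinks that shrink with $N$. Finer spacings, a growing number of levels, and the fused penalty suggested by Wan (2020) remain to be studied.

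## APPENDIX

Put $D=1+|d|$, $d_k=\sqrt N\delta_k$ and $\mathcal T_M=\{t\in\mathcal T:D|t-t_0|\le M\}$. Constants $c,C>0$ do not depend on $N$. Besides standard empirical and Gaussian process inequalities, we use two published results.

**Fact 1** (Bertoin, 1998, after rescaling). *For $\kappa,\varsigma>0$, let $\mathfrak a(\mu)$ be the largest maximizer over $x\ge0$ of $\mu x+\varsigma\int_0^xW-\kappa x^2/2$. Then $\{\mathfrak a(\mu)-\mathfrak a(0)\}_{\mu\ge0}$ has the law of $\{A_{\kappa,\varsigma^2}(\mu)\}_{\mu\ge0}$.*

**Fact 2** (Zhai, 2018). *Take $N$ independent, identically distributed, centered vectors in $\mathbb R^m$ with Euclidean norm at most $R$. Their sum divided by $\sqrt N$ is within quadratic Wasserstein distance $5R\sqrt m(1+\log N)/\sqrt N$ of the centered Gaussian law with the same covariance.*

We also use an elementary *comparison principle*: if $x_1$ and $x_2$ maximize $F_1$ and $F_2$ on the same interval, and $F_2-F_1$ is strictly increasing, then $x_1\le x_2$.

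By (A3), $\|r_t\|$, $J$ and $v$ are continuous and positive. The functions $t\mapsto\|r_t\|$ and $t\mapsto\langle r_u,r_t\rangle$ have Lipschitz second derivatives, uniformly in $u\in\mathcal T$. Both $e_t$ and $b_t$ are combinations of $1,x,z,(x-t)_+,I(x\le t)$ with Lipschitz coefficients. Since $\partial_t(x-t)_+=I(x\le t)-1$,

$$
\partial_te_t=\frac{b_t}{\|r_t\|},\qquad \langle r_u,b_t\rangle=\int_t^uq(t,w)\,dw,\qquad q(t,t)=J(t). \tag{A.1}
$$

### A.1 Proof of Theorem 2.1

Lemmas A.1–A.3 show that changing the level acts as a small linear tilt of one Gaussian process. Lemma A.4 finds the response of its maximizer to such a tilt. Define

$$
\mathbb G_k(\varphi)=N^{-1/2}\sum_{i,j}\{\tau_k-I(V_{ij}<\tau_k)\}\varphi(X_{ij},Z_{ij}),\qquad
\Lambda_k(\varphi)=\mathbb G_k(\varphi)+d_k\langle r_{t_k},\varphi\rangle.
$$

**Lemma A.1.** *The quantities $D(\hat t_k-t_0)$, $D(\hat t_c-t_0)$ and $\hat d-d$ are $O_p(1)$. For each $M$, $L_k$ is Lipschitz on $\mathcal T_M$ with probability tending to one, and uniformly there,*

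$$
\sqrt N\hat\delta_k(t)=\frac{\Lambda_k(e_t)}{\|r_t\|}+o_p(\varepsilon),\qquad
\hat S_k(t)=\Lambda_k(b_t)+o_p(\varepsilon),
$$

$$
-L_k'(t)=\sqrt N\hat\delta_k(t)\hat S_k(t)+o_p(\varepsilon D)\quad\text{almost everywhere.}
$$

*Proof.* Consider the cone $\mathcal C=\bigcup_{t,t'\in\mathcal T}(\mathcal M_t+\mathcal M_{t'})$. Its elements are $u=a(x)+z^\top\gamma$, where $a$ is continuous with at most three linear pieces. By (A3), $|\gamma|+\|a\|\le C\|u\|$. There is positive design mass on both sides of $\mathcal T$, so the coefficients of the outer pieces are bounded by $C\|u\|$. The middle piece interpolates between them. Hence $\sup|u|\le C\|u\|$.

We claim that

$$
N^{-1/2}\sum_{i,j}\psi_{\tau_k}(Y_{ij}-g_k-u/\sqrt N)\varphi=\mathbb G_k(\varphi)-\langle u,\varphi\rangle+o_p(\varepsilon), \tag{A.2}
$$

uniformly over $u$ in a bounded subset of $\mathcal C$ and over $\varphi$ in such a subset or of the form $I(x\le t)$. Functions in the sum are evaluated at $(X_{ij},Z_{ij})$.

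By (A2), the mean of the left side is $-\langle u,\varphi\rangle+O(N^{-1/2})+o(\varepsilon)$. For each $j$, the differences between its summands and those of $\mathbb G_k(\varphi)$ form a VC-type class with envelope $CI(|Y_{ij}-g_k|\le C/\sqrt N)$. This envelope has $L^2$ norm $O(N^{-1/4})$. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the centered remainder by $O_p(N^{-1/4})=o_p(\varepsilon)$, proving (A.2). The same argument applies with a non-strict inequality in $\psi$. Subtracting the two versions shows that the number of zero residuals is uniformly $o_p(\sqrt N\varepsilon)$.

Integrating (A.2) along rays, the loss at $g_k+u/\sqrt N$ minus the loss at $g_k$ is

$$
\tfrac12\|u\|^2-\mathbb G_k(u)+o_p(1)
$$

on bounded subsets of $\mathcal C$. Also $\sup_{u\in\mathcal C,\|u\|\le1}|\mathbb G_k(u)|=O_p(1)$. By convexity along rays, the infimum of this excess loss over $\mathcal C$ is $O_p(1)$, and all $u$ with excess loss at most $O_p(1)$ have $\|u\|=O_p(1)$.

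This applies to the single-level fits. It also applies to the fits at all $t\in\mathcal T_M$ and to the composite fit, because moving the kink of $g_k$ to any $t\in\mathcal T_M$ changes $g_k$ by $O(N^{-1/2})$.

For a fit with kink $\hat t$, the right line minus the left line is $\hat\delta(x-\hat t)$. This is therefore within $O_p(N^{-1/2})$ of $\delta_k(x-t_k)$. Comparing slopes, and values at $x=\hat t$, gives $\sqrt N\hat\delta-d_k=O_p(1)$ and $d_k(\hat t-t_k)=O_p(1)$. With (A4), this proves the first assertion.

At $u=\sqrt N(\hat g_{k,t}-g_k)$, the subgradient condition makes the left side of (A.2) $o_p(\varepsilon)$ for bounded $\varphi\in\mathcal M_t$. Taking $\varphi=e_t$ gives the expansion of $\hat\delta_k$. Writing $I(x\le t)$ as $b_t$ plus an element of $\mathcal M_t$ gives that of $\hat S_k$.

The fitted slope changes are bounded in $t$, so $L_k$ is Lipschitz. If the coefficients fitted at $t$ are held fixed while the kink moves, the resulting loss lies above $L_k$ and touches it at $t$. Off the design points, its one-sided derivatives differ from $\hat\delta_k(t)\sum_{i,j}\hat\psi_{ij}I(X_{ij}>t)$ by at most $|\hat\delta_k(t)|$ times the number of zero residuals, where $\hat\psi_{ij}$ are the fitted scores. The same bound holds for $L_k'(t)$ wherever it exists. Since $\sum\hat\psi_{ij}=o_p(\sqrt N\varepsilon)$ and $\sqrt N\hat\delta_k(t)=O_p(D)$, the last expansion follows. ∎

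**Lemma A.2.** *On an extended probability space there are jointly Gaussian centered processes $G_0,\dots,G_K$, with the covariances of $\mathbb G_0,\dots,\mathbb G_K$, such that*

$$
\sup_{t\in\mathcal T}\{|(\mathbb G_k-G_k)(e_t)|+|(\mathbb G_k-G_k)(b_t)|\}=O_p(N^{-1/4}\log^2N)=o_p(\varepsilon).
$$

*Proof.* Partition $\mathcal T$ dyadically down to cells of length of order $N^{-1/2}$. For every $k$, evaluate $\mathbb G_k$ at the indicators of all the dyadic intervals and at $1,x,z,(x-t_-)_+,I(x\le t_-)$, where $t_-=\min\mathcal T$. The resulting vector has dimension $O(\sqrt N)$, and each subject contributes a vector of norm $O(\sqrt{\log N})$. Fact 2 couples it to a Gaussian vector with Euclidean error $O_p(N^{-1/4}\log^{3/2}N)$. Extend that vector to the processes $G_k$.

At a grid point, $I(x\le t)$ is a sum of $O(\log N)$ of the chosen functions, so the error is $O_p(N^{-1/4}\log^2N)$. Increments over an interval have variance at most $C$ times its length. Oscillations within cells are thus $O_p(N^{-1/4}\log N)$, by Bernstein's inequality on a grid of mesh $1/N$ for $\mathbb G_k$ and by Dudley's bound for $G_k$. Integrating in $t$ handles $(x-t)_+$, and linear combinations give $e_t$ and $b_t$. ∎

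The law of $G_0$ does not depend on $N$. Define

$$
U(t)=G_0(e_t)+d\langle r_{t_0},e_t\rangle,\qquad
\xi_{Nk}(t)=\frac{(G_k-G_0)(b_t)+\langle d_kr_{t_k}-d\,r_{t_0},b_t\rangle}{\varepsilon}.
$$

By (A.1), $U$ is continuously differentiable, with

$$
\|r_t\|U'(t)=G_0(b_t)+d\int_t^{t_0}q(t,w)\,dw. \tag{A.3}
$$

Let $(s_N,T_N)$ maximize $sU(t)$ over $\{-1,1\}\times\mathcal T$. Any two distinct $e_t$ are linearly independent, and (A1) makes $\operatorname{Var}G_0(\varphi)$ comparable to $\nu(\varphi^2)$. The maximizer is therefore almost surely unique (Kim and Pollard, 1990, Lemma 2.6), as is $(s,T)$. Let $T_N(\lambda)$ be the largest maximizer of $s_NU(t)+\lambda t$, and put

$$
\mathbf M_N=\big(s_N,\ T_N,\ I(T_N\in\operatorname{int}\mathcal T),\ \{\xi_{Nk}(T_N)\}_k\big),\qquad
y_{Nk}=\frac{s_N\xi_{Nk}(T_N)}{\|r_{T_N}\|}.
$$

**Lemma A.3.** *(a) $\mathbf M_N\Rightarrow(s,T,I(T\in\operatorname{int}\mathcal T),\{\xi_k\}_k)$. The processes $\xi_{Nk}$ are asymptotically equicontinuous on $\mathcal T_M$, $D(T_N-t_0)=O_p(1)$, and all $\hat t_k$ and $\hat t_c$ equal $T_N+o_p(1/D)$.*

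*(b) Let $\lambda_N\to0$. Uniformly in $|\lambda|\le\lambda_N$, adding $\lambda t$ to $U$ moves $T_N$ by $o_p(1/D)$. With probability tending to one, it changes neither $s_N$ nor whether $T_N$ is an endpoint.*

*(c) For every $\zeta>0$, with probability tending to one,*

$$
T_N\{\varepsilon(y_{Nk}-\zeta)\}\le\hat t_k\le T_N\{\varepsilon(y_{Nk}+\zeta)\}.
$$

*The same holds for $\hat t_c$ with the average of the $y_{Nk}$.*

*Proof.* By (A1), the covariance of $(G_k-G_0)(b_t)$ and $(G_l-G_0)(b_u)$ is $h\{\min(k,l)\nu(b_tb_u)+o(1)\}$. Their covariances with $G_0(e_w)$ are $O(h)$, and their increments have variance at most $Ch|t-u|$. Thus the centered parts of $\xi_{Nk}$ converge in $C(\mathcal T)$ to Gaussian processes independent of $G_0(e_\cdot)$. By (A.1) and (A4), uniformly on $\mathcal T_M$,

$$
E\xi_{Nk}(t)=\frac{d_k-d}{\varepsilon}\int_t^{t_k}q(t,w)\,dw+\frac d\varepsilon\int_{t_0}^{t_k}q(t,w)\,dw=c_kq(t,t^*)+o(1).
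$$

On $\mathcal T_M$ we have $U=O_p(D)$ and $U'=O_p(1)$. Lemmas A.1 and A.2 give $\sqrt N\hat\delta_k=U/\|r_t\|+O_p(\varepsilon D)$ and

$$
\hat S_k=\|r_t\|U'+\varepsilon\xi_{Nk}+o_p(\varepsilon). \tag{A.4}
$$

Multiplying,

$$
-L_k'=UU'+\frac{\varepsilon U\xi_{Nk}}{\|r_t\|}+O_p(\varepsilon D)|U'|+o_p(\varepsilon D). \tag{A.5}
$$

*Suppose that $d_\infty$ is finite.* Then $\mathcal T_M=\mathcal T$ for large $M$, and $EU$ converges in $C^1(\mathcal T)$. By (A.5), $L_k+U^2/2$ is constant up to $o_p(1)$. Uniqueness of the limiting maximizer gives the statements in (a) and (b) about locations and signs. At each endpoint, the limiting derivative of $U$ is almost surely nonzero. Hence, with probability tending to one, a maximizer within $o(1)$ of an endpoint equals that endpoint. This applies to $T_N$ and $T_N(\lambda)$, and by (A.5) to all the estimators. It completes (a) and (b), and proves (c) when $T_N$ is an endpoint.

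*Suppose that $|d_\infty|=\infty$.* Linear independence and $\partial_te_t\ne0$ give $\|e_t-e_{t_0}\|\ge c|t-t_0|$ and $\|e_t+e_{t_0}\|\ge c$. Also $G_0(e_t)$ has Lipschitz constant $O_p(1)$. Therefore the maximizing sign is $\operatorname{sign}d$ with probability tending to one, and $T_N(\lambda)-t_0=O_p(1/D)$, uniformly for bounded $\lambda$. On $\mathcal T_M$, both $\|r_t\|U'(t)$ and $-L_k'(t)/d$ equal

$$
G_0(b_{t^*})-dJ(t^*)(t-t_0)+o_p(1).
$$

Each of the points $t=\hat t_k$, $\hat t_c$ and $T_N(\lambda)$, $|\lambda|\le\lambda_N$, consequently satisfies

$$
d(t-t_0)=G_0(b_{t^*})/J(t^*)+o_p(1). \tag{A.6}
$$

This proves (a) and (b).

It remains to prove (c) for interior $T_N$, in either case. Then $U'(T_N)=0$ and $D/|U(T_N)|=O_p(1)$. On any neighborhood of $T_N$ of radius $o_p(1/D)$, (A.3) gives $U'=o_p(1)$ and $U/U(T_N)=1+o_p(1)$. Integrating (A.5), uniformly for $t<t'$ in such a neighborhood,

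$$
L_k(t)-L_k(t')=\frac{|U(t)+U(t')|}{2}\Big[s_NU(t')-s_NU(t)+\varepsilon\{y_{Nk}+o_p(1)\}(t'-t)\Big].
$$

Take $t=T_N\{\varepsilon(y_{Nk}+\zeta)\}$. If $t'=\hat t_k>t$, the bracket is at most $\varepsilon\{-\zeta+o_p(1)\}(t'-t)<0$, contradicting the minimality of $L_k(\hat t_k)$. The lower bound is symmetric. Averaging the display over $k$ handles $\hat t_c$. ∎

**Lemma A.4.** *Jointly with $\mathbf M_N$, the finite-dimensional laws of $y\mapsto\{T_N(\varepsilon y)-T_N\}/a_N$ converge to those of $y\mapsto\mathcal A_T(\|r_T\|y)$.*

*Proof.* Near its random maximizer, $U'$ is not an unconditioned Brownian motion, so Fact 1 cannot be applied there directly. We average over a small range of tilts and prove a law of large numbers that holds at all locations simultaneously.

Fix $y_1,\dots,y_m$ and bounded Lipschitz functions $\Phi$ and $\Psi$, with $\Psi$ nondecreasing in each coordinate. Such products determine weak convergence. Put

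$$
\Psi_N(\lambda)=\Psi\left(\left\{\frac{T_N(\lambda+\varepsilon y_j)-T_N(\lambda)}{a_N}\right\}_{j\le m}\right),\qquad
\overline\Psi(t)=E\Psi\big(\{\mathcal A_t(\|r_t\|y_j)\}_{j\le m}\big).
$$

By Lemma A.3(a), it suffices to show that $E[\Phi(\mathbf M_N)\{\Psi_N(0)-\overline\Psi(T_N)\}]\to0$. We use the scales

$$
\lambda_0=\varepsilon^{0.9},\qquad \ell=\varepsilon^{0.8}/D,\qquad \iota=\varepsilon^{1.05}/D,\qquad \kappa_1=\ell^{-1/2}\varepsilon^{-0.02}.
$$

They satisfy

$$
\iota\ll\varepsilon\ll\lambda_0,\qquad \iota\ll\kappa_1\ell\to0,\qquad \kappa_1^2\ell=\varepsilon^{-0.04},\qquad \kappa_1a_N/\varepsilon=O(\varepsilon^{0.08}). \tag{A.7}
$$

The last relation uses $\varepsilon/a_N=|d|+1/\varepsilon\ge c\sqrt{D/\varepsilon}$.

*Step 1: averaging over tilts.* Extend $t\|r_t\|$ from $\mathcal T$ to a $C^2$ function $w$ with compact support in $\mathcal T'$. By (A3), the functional $a(x)+z^\top\gamma\mapsto\int aw''\,dx$ is well defined and bounded in $L^2(\nu)$. It vanishes on $1,x,z$ and maps $(x-t)_+$ to $w(t)$, so it maps $e_t$ to $t$. By the Riesz theorem there is a fixed $\varphi^*\in L^2(\nu)$ with

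$$
\operatorname{Cov}\{G_0(\varphi^*),G_0(e_t)\}=t,\qquad t\in\mathcal T.
$$

Shift all the Gaussian processes by $\lambda$ times their covariance with $G_0(\varphi^*)$. By the Cameron–Martin formula, this changes their joint law by at most $C|\lambda|$ in total variation. It adds $\lambda t$ to $U$. By the Cauchy–Schwarz inequality, it changes $\xi_{Nk}$ by $O(|\lambda|)$.

By Lemma A.3, uniformly in $|\lambda|\le\lambda_0$, the shift changes $\mathbf M_N$ by $o_p(1)$ and, with probability tending to one, turns $\Psi_N(0)$ into $\Psi_N(s_N\lambda)$. Averaging over $\lambda$ gives

$$
E\{\Phi(\mathbf M_N)\Psi_N(0)\}=E\left\{\Phi(\mathbf M_N)\frac1{2\lambda_0}\int_{-\lambda_0}^{\lambda_0}\Psi_N(\lambda)\,d\lambda\right\}+o(1). \tag{A.8}
$$

We show that the inner average is $\overline\Psi(T_N)+o_p(1)$. When $T_N$ is an endpoint, this follows from Lemma A.3(b). We therefore consider interior $T_N$.

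*Step 2: localization.* For a fixed sign $s$, let $T^s(\lambda)$ be the largest maximizer of $sU(t)+\lambda t$. It is nondecreasing in $\lambda$. Let $\chi(t)$ be $D(t-t_0)$ truncated to $[-M,M]$. The total variation bound gives

$$
E\big[\chi\{T^s(2\lambda_0)\}-\chi\{T^s(-2\lambda_0)\}\big]\le CM\lambda_0.
$$

By Markov's inequality and Lemma A.3, $T_N(2\lambda_0)-T_N(-2\lambda_0)=O_p(\lambda_0/D)=o_p(\ell)$.

Consider the intervals $[l,l+\ell]\subset\mathcal T_M$ with $l\in(\ell/4)\mathbb Z$. There are $O(\varepsilon^{-0.8})$ of them. Outside an event whose limiting probability is arbitrarily small for large $M$, the middle half of one such interval contains $T_N(\lambda)$ for all $|\lambda|\le2\lambda_0$.

In Steps 3–5, fix an interval and a sign $s$, taking $s=\operatorname{sign}d$ if $|d|\to\infty$. Every exceptional event there has probability at most $C\exp(-c\varepsilon^{-0.04})$. All conclusions therefore hold simultaneously over intervals and signs with probability tending to one.

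*Step 3: Brownian approximation.* For fixed $(x,z)$, the function $t\mapsto b_t(x,z)/\|r_t\|$ jumps by $1/\|r_x\|$ at $t=x$ and is otherwise uniformly Lipschitz. For a step function $\varphi$ on $[l,l+\ell]$, it follows that

$$
\Xi(\varphi):=s\int\varphi\,d(U'-EU')=sG_0\{\varphi(x)/\|r_x\|+R_\varphi\},\qquad \sup|R_\varphi|\le C\int|\varphi|.
$$

Terms involving $R_\varphi$ contribute $O\{(\int|\varphi|)^2\}$ to the variance. By (A3), so do pairs of distinct measurements. Since $(\int|\varphi|)^2\le\ell\int\varphi^2$ and $p$ is Lipschitz,

$$
\operatorname{Var}\Xi(\varphi)=\varsigma^2\{1+O(\ell)\}\int\varphi^2,\qquad \varsigma=\sigma(l)/\|r_l\|.
$$

Thus $\Xi$ has covariance operator $\varsigma^2Q$ on $L^2[l,l+\ell]$, with $\|Q-\mathrm{Id}\|_{\rm op}\le C\ell$. The process $W(x)=\varsigma^{-1}\Xi(Q^{-1/2}1_{[l,l+x]})$ is a standard Brownian motion, which we extend independently to $[0,\infty)$.

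The Gaussian process $\Xi(1_{[l,l+x]})-\varsigma W(x)$ has increment variances at most $C\ell^2|x-x'|$. By the Dudley and Borell inequalities, its absolute supremum is at most $\ell^{3/2}\varepsilon^{-0.1}$ outside an exceptional event.

Put $\kappa=-s(EU)''(l)$. The function $(EU)''$ has Lipschitz constant $CD$, and $\ell^{3/2}\varepsilon^{-0.1}+CD\ell^2\le\iota$ for large $N$. Hence

$$
\sup_{0\le x\le\ell}|sU'(l+x)-sU'(l)-\varsigma W(x)+\kappa x|\le\iota. \tag{A.9}
$$

If $d$ is bounded, so is $\kappa$. Otherwise (A.3) gives $\kappa/|d|\to J(t^*)/\|r_{t^*}\|$, uniformly over the intervals. In both cases $-\kappa_1/40\le\kappa\le CD$ for large $N$. The Brownian maximal inequality and (A.7) also give, outside an exceptional event,

$$
|\varsigma W(x)|\le\kappa_1\max(x,\ell)/40\quad\text{for all }x\ge0. \tag{A.10}
$$

*Step 4: passage to the half-line.* Define

$$
P(x)=-\tfrac{\kappa_1}2\{(\ell/4-x)_+^2+(x-3\ell/4)_+^2\},\qquad
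H(x)=\varsigma W(x)-\kappa x+P'(x)-P'(0).
$$

Let $\mathfrak a(\mu)$ be the largest maximizer of $\mu x+\int_0^xH$ over $x\ge0$, and put $\mu_0=sU'(l)+P'(0)$.

Suppose that this interval is the one found in Step 2 and that $s=s_N$. For $|\lambda|\le2\lambda_0$, the point $x^*=T_N(\lambda)-l$ lies in $[\ell/4,3\ell/4]$, where $P$ is maximal. So $x^*$ also maximizes $sU(l+x)+\lambda x+P(x)$ on $[0,\ell]$. By (A.9), the derivative of this function is within $\iota$ of $\mu_0+\lambda+H(x)$. In particular, $|\mu_0+\lambda+H(x^*)|\le\iota$. By (A.10),

$$
\kappa_1\ell/5\le-H(x^*)=o(1),\qquad H(x)-H(x^*)\le-\kappa_1\ell/6\quad(x\ge\ell).
$$

Since $\iota\ll\kappa_1\ell$, both values $\mu=\mu_0+\lambda\pm2\iota$ lie in $(0,1)$ and satisfy $\mu+H(x)<0$ for $x\ge\ell$. Hence $\mathfrak a(\mu)\le\ell$, and the comparison principle on $[0,\ell]$ gives

$$
\mathfrak a(\mu_0+\lambda-2\iota)\le T_N(\lambda)-l\le\mathfrak a(\mu_0+\lambda+2\iota),\qquad |\lambda|\le2\lambda_0.
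$$

Define

$$
\Psi^\pm(\mu)=\Psi\left(\left\{\frac{\mathfrak a(\mu+\varepsilon y_j\pm2\iota)-\mathfrak a(\mu\mp2\iota)}{a_N}\right\}_{j\le m}\right).
$$

We have shown that $\mu_0\in[2\lambda_0,1]$ and, by monotonicity of $\Psi$,

$$
\Psi^-(\mu_0+\lambda)\le\Psi_N(\lambda)\le\Psi^+(\mu_0+\lambda),\qquad|\lambda|\le\lambda_0. \tag{A.11}
$$

*Step 5: a uniform law of large numbers.* Let $\mathbb P'$ be the law under which $H$ is Brownian motion with variance $\varsigma^2$ and constant drift $-(\kappa+\kappa_1)$. By Fact 1, under $\mathbb P'$ the processes $\Psi^\pm(\mu)$, $\mu\ge\lambda_0$, are stationary and have dependence range $O(\varepsilon)$. By (2.3),

$$
a_N^{-1}A_{\kappa+\kappa_1,\,\varsigma^2}(\varepsilon\,\cdot)\overset d=A_{(\kappa+\kappa_1)a_N/\varepsilon,\ \varsigma^2a_N/\varepsilon^2}(\cdot).
$$

By (2.4) and (A.7), the two parameters on the right are

$$
(1-\theta)J(l)/\|r_l\|+o(1)\quad\text{and}\quad\theta\sigma^2(l)/\|r_l\|^2+o(1).
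$$

Continuity of (2.3) and $\iota/\varepsilon\to0$ show that the means of $\Psi^\pm$ are $\overline\Psi(l)+o(1)$, uniformly over the intervals. Here $\overline\Psi(l)$ is computed with the interior formula for $\mathcal A_l$.

Fix $\zeta>0$. Split a window of length $2\lambda_0$ into blocks of length $C\varepsilon$, and apply Hoeffding's inequality separately to the even and odd blocks. Moving the window by at most $\varepsilon$ changes its average by $O(\varepsilon/\lambda_0)$. A union bound over a grid of mesh $\varepsilon$ therefore shows that the event

$$
\mathcal E=\left\{\max_\pm\sup_{2\lambda_0\le\mu\le1}\left|\frac1{2\lambda_0}\int_{-\lambda_0}^{\lambda_0}\Psi^\pm(\mu+\lambda)\,d\lambda-\overline\Psi(l)\right|>\zeta\right\}
$$

has $\mathbb P'(\mathcal E)\le C\exp(-c\varepsilon^{-0.1})$.

Under the actual law $\mathbb P$, the drift of $H$ differs from $-(\kappa+\kappa_1)$ only on $[\ell/4,3\ell/4]$, where the difference is $\kappa_1$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

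$$
\mathbb P(\mathcal E)\le\exp\{\kappa_1^2\ell/(4\varsigma^2)\}\,\mathbb P'(\mathcal E)^{1/2}\le C\exp(C\varepsilon^{-0.04}-c\varepsilon^{-0.1}).
$$

So $\mathcal E$ is exceptional. Outside the exceptional events, the bound applies to the random interval, the random sign and the random value $\mu_0$. Since $|l-T_N|\le\ell$, (A.11) shows that the average in (A.8) is within $\zeta+o(1)$ of $\overline\Psi(T_N)$. Letting $\zeta\downarrow0$ and $M\to\infty$ completes the proof. ∎

*Proof of Theorem 2.1.* The convergence of $\hat t_0$ and of the score differences follows from Lemma A.3(a) and (A.4).

Apply Lemma A.4 at all rational $y$ and pass to an almost surely convergent representation. The processes are monotone, so they converge along any sequence of arguments tending to a continuity point of the limit. Given $(s,T,\xi)$, the process $\mathcal A_T$ is almost surely continuous at $s\xi_0,\dots,s\xi_K$ and $s\bar\xi$. Lemma A.3(c), with $\zeta\downarrow0$, now gives jointly

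$$
(\hat t_k-T_N)/a_N\Rightarrow\mathcal A_T(s\xi_k),\qquad(\hat t_c-T_N)/a_N\Rightarrow\mathcal A_T(s\bar\xi).
$$

Since $\xi_0=0$, we may replace $T_N$ by $\hat t_0$. The remaining assertions follow from Lemma A.1, (A.6) and $d(t_k-t_0)\to0$. ∎

### A.2 Proof of Corollary 2.1

Here $\theta=\omega=1$, $c_k=0$ and $a_N/h\to1$. Given $(s,T)$, the walk $sB$ has the law of $B$. Brownian scaling gives $A_{0,\sigma^2}(\sqrt v\,\cdot)\overset d=(v/\sigma^2)A_{0,1}(\cdot)$. By the reflection principle, $A_{0,1}(y)\overset d=y|y|/R^2$ for a standard normal $R$. With $R$ independent of $B$, the ratio $B_k/(\sqrt k|R|)$ is standard Cauchy. ∎

### A.3 Proof of Theorems 3.1 and 3.2

It suffices to argue along subsequences satisfying (2.4). Here $\omega=1$, and $c_k=0$ under $H_0$.

If $d^2h\to\infty$, then $\theta=0$, $a_N\sim\sqrt h/|d|$, $\hat d/d\to1$ in probability, and $\mathcal A_T(y)=y/J(t^*)$. Hence

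$$
\mathrm{WD}_N\Rightarrow\sum_{k=1}^K(\xi_k-\xi_{k-1})^2/v(T). \tag{A.12}
$$

By Theorem 2.1, $\mathrm{RS}_N$ converges to the right side of (A.12) in every regime. Under $H_0$ this is $\sum_k(B_k-B_{k-1})^2$. If $|d|\to\infty$, then $q(T,t^*)=J(t^*)$, which gives the stated noncentrality. This proves Theorem 3.1(i) and Theorem 3.2.

In Theorem 3.1(ii), $T=t^*$, $0<\theta<1$ and $|d|a_N/\sqrt h\to1-\theta$. By (2.3), the process $(1-\theta)Jv^{-1/2}\mathcal A_T(\sqrt v\,\cdot)$ has the law of $A_{1,\Gamma}$, because $\theta\sigma^2/\{(1-\theta)J\sqrt v\}=\Gamma$. This gives the limit. Its mean follows from $EA_{1,\Gamma}(y)^2=y^2+\Gamma|y|$.

In part (iii), the differences are $O_p(h)$ and $\hat d=O_p(D)$, so $\mathrm{WD}_N=O_p(D^2h)=o_p(1)$. Finally, if $d^2h\not\to\infty$, some subsequence falls under (ii) or (iii), and neither limit is $\chi_K^2$. ∎

### A.4 Proof of Theorem 3.3

Again pass to a subsequence satisfying (2.4). If $|d|\Delta\gg\sqrt h$, then $\omega=0$, $\max_k|c_k|=1$ and $\xi_k=c_kJ(t^*)$. Thus $h\,\mathrm{RS}_N/\varepsilon^2$ has a positive limit, proving (i).

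For (ii), Theorem 2.1 gives $\mathrm{WD}_N=O_p(d^2a_N^2/h)$. If $\Delta\ll h^{1/4}|d|^{-3/2}$, then

$$
|d|a_N\le|d|\varepsilon^2=\max(|d|h,|d|^3\Delta^2)\ll\sqrt h,
$$

so $\mathrm{WD}_N\to0$ in probability. If $\Delta\gg h^{1/4}|d|^{-3/2}$, then $\varepsilon=|d|\Delta\gg\sqrt h$ and $|d|a_N\ge\frac12\min(|d|\varepsilon^2,\varepsilon)\gg\sqrt h$. Some $\xi_k$ is nonzero and $\mathcal A_T$ is strictly increasing, so $\mathrm{WD}_N\to\infty$ in probability.

For (iii), compare two versions of (2.2). In the first, $t_N\equiv t^*$. In the second, $t_N-t^*$ is the tent function of height $\Delta$ on $[\tau,\tau+2h]$. Both satisfy (A2), since $|\delta_N|\Delta/h\le\varepsilon/(\sqrt Nh)=o(\varepsilon)$.

The two conditional densities agree outside a band of probability $2h$. Within the band their ratio is $1+O(|\delta_N|\Delta/h)$. The chi-square divergence per subject is therefore $O(\delta_N^2\Delta^2/h)=O(1/N)$ in both directions. The two product laws are mutually contiguous, so a test whose power tends to one also has null rejection probability tending to one. ∎
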